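# LOCAL OPTIMALITY OF MAXIMUM LIKELIHOOD FOR ALL LINEAR FUNCTIONALS OF A MIXING DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The hardest local alternative benchmark of Cai and Low is a nonparametric counterpart of the Fisher information bound. In a regular parametric model, one estimator attains the information bound for all smooth functionals, and the information at the estimate supplies standard errors. We prove that both facts hold, up to a constant factor and for every sample size, for Gaussian location mixtures with means in a bounded interval. The nonparametric maximum likelihood estimator attains the benchmark at every mixing distribution and for every linear functional, however irregular. The local modulus of continuity at the estimate gives honest confidence intervals whose expected length has the smallest possible order at every mixing distribution. The constants depend only on the interval and the confidence level. The same holds for least squares estimation of completely monotone functions with bounded rates in white noise. For convex functions, no estimator with values in the model attains the benchmark for all functionals.

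**Key words and phrases:** Adaptive confidence interval, completely monotone function, deconvolution, empirical Bayes, local modulus of continuity, nonparametric maximum likelihood, plug-in property.

## 1. Introduction

Nonparametric maximum likelihood estimation of a mixing distribution goes back at least to Kiefer and Wolfowitz (1956). Much of its appeal is that one fit, with no bandwidth, can be substituted into any quantity of interest. In a regular parametric model this practice is justified by the efficiency of maximum likelihood. In a mixture model many natural quantities have zero Fisher information, and their rates of estimation range from parametric to logarithmic according to the unknown distribution. A different standard is needed.

Cai and Low (2015) proposed such a standard for the value of a convex function at a point. It is the minimax risk between the given function and its hardest alternative. They constructed an estimator that attains it within a constant at every convex function, and named the evaluation of least squares and maximum likelihood against it as a main purpose of their framework. Related local results concern monotone least squares (Cator (2011)), confidence intervals (Cai, Low, and Xia (2013)) and extrema (Cai, Chen, and Zhu (2023)). Each treats particular functionals.

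Here we ask for the full parametric conclusion, in which one estimator serves all functionals and also reveals its own accuracy. Fix $R\ge1$ and a nondegenerate compact interval $I\subset[-R,R]$. In the *mixture model* one observes independent $X_1,\dots,X_n$ with density
$$f_\mu(x)=\int\phi(x-t)\,d\mu(t),\tag{1.1}$$
where $\phi$ is the standard normal density and $\mu$ belongs to the set $\mathcal M$ of probability measures on $I$. In the *white noise model* one observes
$$dY(x)=f_\mu(x)\,dx+n^{-1/2}dB(x),\quad |x|\le\tfrac12,\qquad f_\mu(x)=\int e^{xt}\,d\mu(t),\tag{1.2}$$
where $B$ is Brownian motion and $\mathcal M$ now consists of all finite nonnegative measures on $I$. These regression functions are convex of every even order, and are completely monotone when $I\subset(-\infty,0]$.

A *linear functional* is a map $L(\mu)=\int\psi\,d\mu$ with $\psi$ bounded and Borel on $I$. Examples are the distribution function of $\mu$, the mass of a point, absolute moments, and the values and derivatives of $f_\mu$. Throughout, $C$ denotes a constant depending only on $R$, whose value may change.

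The paper has three goals. The first is to show that maximum likelihood attains the benchmark for all $L$, $\mu$ and $n$. The second is to estimate the benchmark and so obtain locally optimal confidence intervals. The third is to identify the geometry responsible, and to show that the conclusion fails for convex functions.

### 1.1. Earlier work

Donoho and Liu (1991a,b) showed that a modulus of continuity determines the minimax rate for a linear functional over a convex model; see also Juditsky and Nemirovski (2009). Their estimators are designed for one functional and for the worst case. Ignatiadis and Wager (2022) use a localized modulus to construct confidence intervals for empirical Bayes estimands. The demand that one estimator serve many functionals is the plug-in property of Bickel and Ritov (2003), who showed how restrictive it is in smoothness classes.

For maximum likelihood in (1.1), Hellinger bounds of order $n^{-1/2}$ times a power of $\log n$ are due to Ghosal and van der Vaart (2001) and Zhang (2009). Wang and Li (2026) obtain the sharp power under subgaussian tails, and local Hellinger bounds appear in arXiv:2612.29396. Finite mixtures have a more precise theory (Heinrich and Kahn (2018), Wu and Yang (2020)). On a compact parameter set, Zhang and Volgushev (2026) prove parametric rates for the fitted density and for regular functionals when $\mu$ has finitely many atoms, with constants depending on their number. See Han, Shen, and Wu (2026) for further work on structural adaptation. For the mass of a component in an infinite mixture, arXiv:2612.13478 gives bounds for maximum likelihood that match the minimax rate up to a constant in the exponent.

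A global Hellinger bound already places the error for any functional within logarithmic factors of the benchmark. Better global bounds cannot remove these factors. When $\mu$ has infinite support, the estimator is much farther than $n^{-1/2}$ from the truth (Remark 1). We show that it nevertheless behaves, for each linear functional, as if it were at that distance.

### 1.2. Local framework

For a functional $L$, the benchmark of Cai and Low is
$$R_n(\mu,L)=\sup_{\nu\in\mathcal M}\inf_T\max\big\{E_\mu(T-L(\mu))^2,\ E_\nu(T-L(\nu))^2\big\}.\tag{1.3}$$
Let $d(\nu,\mu)=\|f_\nu^{1/2}-f_\mu^{1/2}\|_2$ in (1.1), and $d(\nu,\mu)=\|f_\nu-f_\mu\|_2$ in (1.2). The local modulus of continuity is
$$\omega(\epsilon,\mu,L)=\sup\{|L(\nu)-L(\mu)|:\nu\in\mathcal M,\ d(\nu,\mu)\le\epsilon\}.\tag{1.4}$$
From now on $\epsilon=n^{-1/2}$.

### 1.3. Estimation procedure

Let $\hat\mu$ be a measurable maximizer over $\mathcal M$ of $\sum_i\log f_\nu(X_i)$ in (1.1), or of $\int f_\nu\,dY-\frac12\|f_\nu\|_2^2$ in (1.2). Both criteria are weakly continuous, and the second tends to $-\infty$ as $\nu(I)\to\infty$, so maximizers exist. Our main result is
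$$E_\mu\big(L(\hat\mu)-L(\mu)\big)^2\le C\,R_n(\mu,L)\quad\text{for all }n,\ \mu\text{ and }L.\tag{1.5}$$
We also show that the interval
$$L(\hat\mu)\pm z_\alpha\,\omega(\epsilon,\hat\mu,L)\tag{1.6}$$
has coverage at least $1-\alpha$ throughout $\mathcal M$, for a constant $z_\alpha$ depending only on $\alpha$ and $R$. Its expected length has the optimal order at every $\mu$.

### 1.4. Organization of the paper

Section 2 describes the benchmark and reduces (1.5) to regular functionals. Section 3 gives the local geometry of the models and introduces a linear oracle. Section 4 contains the main theorems, and Section 5 shows their limits. Section 6 is a discussion. Proofs are in Section 7.

## 2. Hardest Local Alternative and the Plug-in Property

Fix the true $\mu$. The two models share the following notation.

| | Mixture model | White noise model |
|---|---|---|
| Hilbert space $\mathcal H$ | $L_2(f_\mu)$ | $L_2[-1/2,1/2]$ |
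| Generator $a_t(x)$ | $\phi(x-t)/f_\mu(x)$ | $e^{xt}$ |
| Noise $W(g)$ | $n^{-1}\sum_i g(X_i)-\int gf_\mu$ | $\epsilon\int g\,dB$ |

Unmarked norms and inner products are those of $\mathcal H$. Put
$$\theta_\nu=\int a_t\,d\nu(t),\qquad u_\nu=\theta_\nu-\theta_\mu,\qquad\mathcal K=\{u_\nu:\nu\in\mathcal M\},\qquad\hat u=u_{\hat\mu}.$$
In both models $EW(g)^2\le\epsilon^2\|g\|^2$ and $d(\nu,\mu)\le\|u_\nu\|$. In the mixture model $\|u_\nu\|^2$ is the chi-square divergence, and Theorem 21 of Jia, Polyanskiy, and Wu (2023) gives
$$\|u_\nu\|\le C\,d(\nu,\mu).\tag{2.1}$$
We use (2.1) only in examples and remarks.

### 2.1. Characterization of the benchmark

Since $d^2$ is jointly convex, shrinking an alternative toward $\mu$ shows that
$$\omega(\lambda\delta,\mu,L)\le\lambda^2\omega(\delta,\mu,L),\qquad\lambda\ge1,\ \delta>0.\tag{2.2}$$
In the white noise model $\lambda^2$ can be replaced by $\lambda$. The standard two-point argument gives the following.

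**Proposition 1.** *In both models, $\frac1{32}\,\omega^2(\epsilon,\mu,L)\le R_n(\mu,L)\le3\,\omega^2(\epsilon,\mu,L)$.*

Call $L$ *regular* if $L(\nu)=\langle g,\theta_\nu\rangle$ for some $g\in\mathcal H$. An estimator that takes values in the model and has root $n$ risk uniformly over regular functionals is optimal for all the others.

**Theorem 1.** *Let $\bar\mu$ be an estimator with values in $\mathcal M$. Suppose that, for some $A\ge1$,*
$$E_\mu\langle g,u_{\bar\mu}\rangle^2\le A\|g\|^2/n\quad\text{for all }g\in\mathcal H.\tag{2.3}$$
*Then every linear functional satisfies*
$$E_\mu\big(L(\bar\mu)-L(\mu)\big)^2\le2A\,\omega^2(\epsilon,\mu,L)\le64A\,R_n(\mu,L).$$

The proof rests on convexity of the model. Condition (2.3) is also necessary up to a constant, since Proposition 1 and (2.1) give $R_n(\mu,L)\le C\|g\|^2/n$ for regular $L$.

### 2.2. Examples

Take the mixture model with $I=[-1,1]$ and the distribution function $L(\mu)=\mu([-1,0])$. The examples show how widely the benchmark varies. They are not used later.

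**Example 1.** Let $\mu=\delta_s$ with $0<s\le1/2$. Then $s^2L(\nu)\le\int(t-s)^2d\nu\le\sqrt2\|u_\nu\|$. The alternative $(1-2p)\delta_s+p\delta_0+p\delta_{2s}$ has $\|u_\nu\|\le2ps^2$. Hence
$$R_n(\mu,L)\asymp\min\{1,(ns^4)^{-1}\}.$$

**Example 2.** Let $\mu$ be symmetric, with a density bounded below on some interval. For odd $k$, let $\lambda_k$ be the weight at $0$ in its $k$-point Gauss quadrature. There are odd $k_1,k_2$, both of order $\log n/\log\log n$, such that for large $n$
$$\lambda_{k_2}/2\le\omega(\epsilon,\mu,L)\le\lambda_{k_1}+n^{-1/4}.$$
For the lower bound, the quadrature matches $2k_2-1$ moments and so is within $o(\epsilon)$ of $\mu$. Moving its central atom slightly to the right changes $L$ by $\lambda_{k_2}$. For the upper bound, the Markov–Stieltjes polynomials (Szegő (1975), Section 3.411) bracket the indicator with integrated gap $\lambda_{k_1}$. They define regular functionals of norm at most $e^{O(k_1)}k_1!$.

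If the density is proportional to $|t|^\beta$ with $\beta>-1$, then $\lambda_k\asymp k^{-\beta-1}$ (Nevai (1979)), and
$$R_n(\mu,L)\asymp(\log\log n/\log n)^{2\beta+2}.$$
If $\mu$ is uniform on $\{1/2\le|t|\le1\}$, then $\log(1/\lambda_k)\asymp k$, and $\log(1/R_n(\mu,L))\asymp\log n/\log\log n$.

## 3. Local Geometry and a Linear Oracle

Let $\mathcal C$ be the cone of all $\theta_\nu$ with $\nu$ a finite nonnegative measure on $I$. Write $\Pi_V$ for orthogonal projection on $V$, $\Pi_V^\perp$ for the complementary projection, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. The next result says that, at the scale of the noise, $\mathcal C$ is flat apart from a part of bounded complexity.

**Proposition 2.** *For every $\mu$ and $n$ there are an integer $m\ge1$ and subspaces $U,V\subset\mathcal H$ of dimension at most $2m$ with the following properties.*

(i) *$\|\Pi_U-\Pi_V\|_{HS}\le C$.*

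(ii) *If $v\in U$ and $\|v\|\le4\sqrt m\,\epsilon$, then $\operatorname{dist}(\theta_\mu+v,\mathcal C)\le C\epsilon$.*

(iii) *There are vectors $\beta_j$ with $\|\beta_j\|\le2\cdot4^{-j}$ such that every $u\in\mathcal K$ satisfies*
$$\Pi_V^\perp u=\sum_{j\ge0}y_j\beta_j,\qquad\sup_j|y_j|\le\|\Pi_V^\perp u\|+C\epsilon.$$

Apart from a fixed lower limit, $m$ is the number of atoms of $\mu$ that the data can resolve. It is unbounded over $\mu$ and $n$, while the constants do not depend on it. The space $V$ is spanned by $a_t$ and $\partial_ta_t$ at the nodes of a weighted Gauss quadrature for $\mu$.

The main step is (ii). Its dual form, Lemma 4, says that a test function which is nonnegative on $I$ and has a small $\mu$-integral is close to one with double zeros at these nodes. Quadrature was used in mixture problems by Lindsay (1989) and Wu and Yang (2020), and zeros of analytic functions by Polyanskiy and Wu (2020). For a bounded number of atoms, (iii) is related to the moment comparison lemma of Zhang and Volgushev (2026).

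Define the *linear oracle*
$$v_U=\sum_lW(g_l)\,g_l,\tag{3.1}$$
where $\{g_l\}$ is an orthonormal basis of $U$, and define $v_V$ likewise. This is the error of an unbiased series estimator on a subspace chosen with knowledge of $\mu$. Since $\langle g,v_U\rangle=W(\Pi_Ug)$, it has variance at most $1/n$ in every unit direction.

## 4. Analysis of the Estimation Procedure

All results in this section hold for every $n\ge1$ and $\mu\in\mathcal M$, and the theorems hold in both models. The first says that maximum likelihood reproduces the oracle up to an error of parametric size.

**Theorem 2.** *We have*
$$E\|\hat u-v_U\|^2\le C/n,\qquad E\operatorname{dist}^2(\lambda v_U,\mathcal K)\le C/n\quad(|\lambda|\le2).\tag{4.1}$$
*In particular $\hat\mu$ satisfies (2.3) with $A=C$.*

**Remark 1.** If $\mu$ has infinite support, the construction gives $\dim U\to\infty$ as $n\to\infty$. Since $nE\|v_U\|^2\ge\dim U-1$, it follows that $nE\|\hat u\|^2\to\infty$. Thus (2.3) cannot come from a bound on $\|\hat u\|$.

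Theorems 1 and 2 together give the main result.

**Theorem 3.** *For every linear functional $L$,*
$$E_\mu\big(L(\hat\mu)-L(\mu)\big)^2\le C\,R_n(\mu,L),$$
*where $C$ depends only on $R$.*

No assumption is made on the smoothness of $\psi$, or on the number, weights or separation of the atoms of $\mu$. The same estimator attains all the rates of Section 2.2.

**Corollary 1.** (i) *For every linear functional $L$, the estimator $L(\hat\mu)$ is minimax over $\mathcal M$ within the factor $C$.*

(ii) *In the mixture model, Theorem 3 also holds for every posterior expectation*
$$T(\mu)=\int\psi(t)\phi(x-t)\,d\mu(t)\big/f_\mu(x),$$
*with $\psi$ bounded and Borel, and with a constant depending only on $R$ and $x$.*

Part (ii) includes posterior means, local false discovery rates and posterior sign probabilities.

The modulus at the estimate plays the role of the estimated Fisher information.

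**Theorem 4.** (i) *There is a random variable $\Xi\ge1$ with $E_\mu\Xi\le C$ such that, simultaneously for all linear functionals,*
$$\Xi^{-1}\omega(\epsilon,\mu,L)\le\omega(\epsilon,\hat\mu,L)\le\Xi\,\omega(\epsilon,\mu,L).$$

(ii) *Let $0<\alpha<1/2$ and $z_\alpha=C\alpha^{-3/2}$ with $C$ large enough. For every $L$, the interval (1.6) has coverage at least $1-\alpha$ throughout $\mathcal M$. Its expected length at $\mu$ is at most $Cz_\alpha\,\omega(\epsilon,\mu,L)$.*

(iii) *Every interval for $L$ with coverage at least $1-\alpha$ throughout $\mathcal M$ has expected length at least $(\frac12-\alpha)^3\omega(\epsilon,\mu,L)$ at every $\mu$.*

Part (iii) is the usual two-point bound; compare Cai, Low, and Xia (2013). It shows that an honest interval designed for one particular $\mu$ and $L$ gains at most a constant factor over (1.6).

## 5. Convex Functions and Unbounded Support

Convex functions are also mixtures, of hinge functions, and the benchmark for their point values is attainable. They do not, however, admit a result like Theorem 3. The restriction to a bounded interval is needed as well.

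**Proposition 3.** (i) *Let the drift in (1.2) range over all continuous convex functions, and define $R_n(f,L)$ for this class. For every $n$ and every estimator $\bar f$ with convex values,*
$$\sup_f\sup_L\frac{E_f(L(\bar f)-L(f))^2}{R_n(f,L)}=\infty,$$
*where $L(f)=\int gf$ with $g\neq0$ smooth and compactly supported in $(-1/2,1/2)$.*

(ii) *In the mixture model with $I=[-R,R]$, suppose that estimators with values in $\mathcal M$ satisfy (1.5) with a constant $A\ge1$ in place of $C$. Then $A\ge c\log R$ for an absolute $c>0$.*

In both cases there are many nearly orthogonal directions in which an estimator can err to one side only, and the resulting biases add up. Proposition 2 shows that our two models have effectively a bounded number of such directions at every point.

## 6. Discussion

In the two models considered here, the analogy with Fisher information extends to its main uses. Maximum likelihood attains the bound, it does so for all linear functionals, and the bound evaluated at the estimate is a valid measure of error.

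These are statements up to constants. The constants from the proof are large, and a practical calibration of $z_\alpha$ would need further work. We do not claim a superefficiency penalty for general $L$, of the kind Cai and Low prove for point values. For confidence intervals, Theorem 4(iii) rules out improvement beyond a constant at any single $\mu$.

The proof of Proposition 2 uses the model through Lemma 1, and uses dimension one through orthogonal polynomials. The likelihood approximation also uses Gaussian hypercontractivity. Poisson mixtures and multivariate mixtures are not covered.

## 7. Proofs

### 7.1. Preparatory technical results

For $g\in\mathcal H$ let $\tilde g(t)=\langle g,a_t\rangle$, and extend this map linearly to complex $g$. Thus $\tilde g(z)$ equals $\int g(x)\phi(x-z)\,dx$ or $\int g(x)e^{xz}dx$, and is entire. Complex $g$ are allowed in Lemmas 1 and 2 and in (7.1) and (7.2).

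**Lemma 1.** *There is a measure $\rho$ on $\mathbb C$ with $\rho\{|z|\le r\}\le1+r$ for all $r$ such that*

(a) *$\|g\|^2=\int|\tilde g|^2d\rho$;*

(b) *$|\tilde g(z)|\le e^{(|z|+R)^2/2}\|g\|$;*

(c) *if $s$ is rational and bounded at infinity, and $s\tilde g$ is entire, then $s\tilde g$ is the transform of an element of $\mathcal H$.*

*Proof.* In the white noise model let $\rho$ be Lebesgue measure on the imaginary axis divided by $2\pi$. Then (a) is Plancherel's identity, (b) follows from $|\tilde g(z)|\le e^{|z|/2}\|g\|$, and (c) follows from the Paley–Wiener theorem.

In the mixture model let $\rho_t$ have density $\pi^{-1}e^{-|z-t|^2}$ on $\mathbb C$. By Bargmann (1961), $g\mapsto\tilde g$ is unitary from $L_2(\phi(\cdot-t))$ onto the entire functions in $L_2(\rho_t)$. It takes the Hermite polynomial $\mathrm{He}_j(x-t)$ to $(z-t)^j$, and
$$|\tilde g(z)|\le e^{|z-t|^2/2}\|\tilde g\|_{L_2(\rho_t)}.$$
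Setting $\rho=\int\rho_t\,d\mu(t)$ gives (a). Choosing $t\in I$ with $\|\tilde g\|_{L_2(\rho_t)}\le\|g\|$ gives (b). An entire function in $L_2(\rho)$ lies in $L_2(\rho_t)$ for $\mu$-almost every $t$. Its preimages for different $t$ agree, because $\tilde g$ determines the Fourier transform of $g\phi$. So every entire function in $L_2(\rho)$ is a transform, and (c) follows. ∎

In the next three lemmas and in the proof of Proposition 2, we identify $g$ with $\tilde g$ and write $\mu(g)=\int\tilde g\,d\mu=\langle g,\theta_\mu\rangle$.

Given $\tau_1\le\dots\le\tau_m$ in $I$, put
$$P(z)=\prod_i(z-\tau_i)^2,\qquad N=2m,\qquad r=\sqrt N/4.$$
Let $\mathcal H_P$ be the set of $g\in\mathcal H$ for which $g/P$ is entire. Its orthogonal complement is spanned by $N$ linearly independent vectors of the form $\partial_t^la_t$, with $t$ a zero of $P$. If $g\in\mathcal H_P$ and $\sqrt N>R$, the maximum principle for $g/P$ and Lemma 1(b) give
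$$|g(z)|\le\Big(\frac{|z|+R}{\sqrt N-R}\Big)^Ne^{(\sqrt N+R)^2/2}\|g\|,\qquad|z|\le\sqrt N.\tag{7.1}$$
At $|z|=r$ the $N$th root of the factor multiplying $\|g\|$ tends to $\sqrt e/4<1$. We may therefore fix $m_0\ge2$, depending only on $R$, such that for $m\ge m_0$
$$r\ge312R,\qquad\sqrt{1+r}\,\sup_{|z|\le r}|g(z)|\le\tfrac12\|g\|\quad(g\in\mathcal H_P).\tag{7.2}$$

The next lemma shows that one element dominates all of $\mathcal H_P$ near $I$.

**Lemma 2.** *For $m\ge m_0$ there is a real unit vector $w=PD\in\mathcal H_P$ such that $D$ has no zeros in $|z|\le4R$, $D>0$ on $I$, and*
$$|g(z)/w(z)|\le2\|g\|,\qquad|z|\le4R,\ g\in\mathcal H_P.\tag{7.3}$$
*The map $\tau\mapsto D$ is continuous in the uniform norm on $I$.*

*Proof.* The functions $q=g/P$ with $g\in\mathcal H_P$ form a Hilbert space with norm $\|q\|_P=\|Pq\|$. Evaluation at $z$ is bounded by the maximum principle. Let $k_z$ represent it. We have $k_z\ne0$, since a zero of $q$ at $z$ can be divided out by Lemma 1(c). Put $D=k_0/\|k_0\|_P$. It is real on the real axis, because conjugation is an isometry, and $D(0)>0$.

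If $q(0)=0$, split the integral in Lemma 1(a) at $|z|=r$ and use (7.2). This gives $\|q/z\|_P\le\frac12\|q/z\|_P+\|q\|_P/r$. Hence for $|z|\le4R$,
$$|q(z)|\le(8R/r)\|k_z\|_P\|q\|_P\le\tfrac12\|k_z\|_P\|q\|_P.$$
Such $q$ form the orthogonal complement of $D$. The component of $k_z$ along $D$ therefore has norm $|D(z)|\ge\|k_z\|_P/2>0$. This proves (7.3), the absence of zeros, and positivity on $I$.

By Lemma 1(c), the set of functions $q$ does not depend on $\tau$. Let $\tau'\to\tau$. Then $P'/P\to1$ uniformly on $|z|\ge4R$, and $P'\to P$ uniformly on $|z|\le4R$. With (7.3) this gives $\|(P'-P)q\|\le o(1)\|q\|_P$ uniformly in $q$. The inner products thus converge in operator norm. The representers of evaluation at $0$ converge in norm, and hence uniformly on $I$. ∎

**Lemma 3.** *Let $\nu$ be a finite measure on $I$ with more than $m$ support points. Let $\pi_j$ be its monic orthogonal polynomials and $\gamma_j=\nu(\pi_j^2)$. Suppose that a real polynomial $s$ of degree at most $2m$ is nonnegative on $I$, and that its coefficient of $z^{2m}$ is nonnegative. Then*
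$$|s(z)|\le6\,\nu(s)\,|\pi_m(z)|^2/\gamma_m,\qquad|z|=4R.$$

*Proof.* Fix $|z|=4R$. By interlacing, $\pi_j/\pi_{j+1}$ is a convex combination of functions $1/(z-t)$ with $t\in I$. Thus $|\pi_{j+1}(z)|\ge3R|\pi_j(z)|$. Also $\gamma_{j+1}\le\nu(t^2\pi_j^2)\le R^2\gamma_j$. So $|\pi_j(z)|^2/\gamma_j$ grows by a factor of at least 9 at each step. Orthogonal expansion and the Cauchy–Schwarz inequality give
$$|p(z)|^2\le\tfrac98\,\nu(p^2)\,|\pi_m(z)|^2/\gamma_m\qquad(p\text{ real},\ \deg p\le m).\tag{7.4}$$

Write $I=[a,b]$ and $\sigma(z)=(b-z)(z-a)$. By the Markov–Lukács theorem (Szegő (1975), Section 1.21), $s=p^2+\sigma q^2$ with real $p,q$ of degrees at most $m$ and $m-1$. Let $p_*,q_*$ be their coefficients of these degrees. By hypothesis $q_*^2\le p_*^2$, and $p_*^2\gamma_m\le\nu(p^2)\le\nu(s)$.

The polynomial $y=\sigma q+q_*z\pi_m$ has degree at most $m$. Since $0\le\sigma\le R^2$ on $I$, we have $\nu(y^2)\le4R^2\nu(s)$. Put $S^2=\nu(s)|\pi_m(z)|^2/\gamma_m$. Applying (7.4) to $y$ gives
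$$|\sigma(z)q(z)|\le(2\sqrt{9/8}+4)RS\le6.2RS.$$
As $|\sigma(z)|\ge9R^2$, we obtain $|s(z)|\le(9/8+6.2^2/9)S^2\le6S^2$. ∎

We now choose the nodes for each $m\ge m_0$. If $\mu$ has at most $m$ support points, take any $\tau$ that includes them all. Otherwise, map $\tau$ to the ordered zeros of the $m$th orthogonal polynomial of the measure $D\,d\mu$. By Lemma 2 this is a continuous map of a simplex to itself. Take a fixed point, which exists by Brouwer's theorem. Then $P=\pi_m^2$ for the measure $D\,d\mu$. In either case set
$$V_m=\mathcal H_P^\perp,\qquad w_m=PD,\qquad b_m=\mu(w_m).$$
Thus $b_m>0$ exactly when $\mu$ has more than $m$ support points. By (7.1),
$$b_m\le(C/m)^m\mu(I).\tag{7.5}$$

**Lemma 4.** *There is a constant $C_1\ge1$, depending only on $R$, such that if $m\ge m_0$, $b_m>0$, and $g\in\mathcal H$ is nonnegative on $I$, then*
$$\|\Pi_{V_m}g\|\le\frac{C_1}{\sqrt m}\Big(\|g\|+\frac{\mu(g)}{b_m}\Big).$$

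*Proof.* Let $p$ be the polynomial of degree less than $2m$ that interpolates $g/D$ at the zeros of $P$, with multiplicity. Then $Dp=w_mp/P$ belongs to $\mathcal H$ by Lemma 1(c), and $g-Dp\in\mathcal H_P$. Put $M=\max_{|z|=4R}|p/P|$. We bound $\|Dp\|$ by a small multiple of $M$, and then bound $M$ in terms of $\|Dp\|$.

The function $p/P$ is analytic outside $I$ and vanishes at infinity, so $|p/P|\le4RM/|z|$ for $|z|\ge4R$. Thus $|Dp|\le(4RM/r)|w_m|$ on $|z|\ge r$. On $|z|\le r$ the maximum principle gives $|Dp|\le(4RM/r)\max_{|z|=r}|w_m|$. By Lemma 1(a) and (7.2),
$$\|Dp\|\le6RM/r.\tag{7.6}$$

Let $\eta=2\|g-Dp\|$ and $s=p+\eta P$. By (7.3),
$$0\le g\le Ds\le g+2\eta w_m\quad\text{on }I.$$
Apply Lemma 3 to $s$ with $d\nu=D\,d\mu$, for which $\gamma_m=b_m$. It gives $|s/P|\le6\mu(g)/b_m+12\eta$ on $|z|=4R$. Hence, by (7.6),
$$M\le\frac{6\mu(g)}{b_m}+13\eta\le\frac{6\mu(g)}{b_m}+26\|g\|+\frac{156R}{r}M.$$
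The last term is at most $M/2$, so $M\le12\mu(g)/b_m+52\|g\|$. Finally, $\|\Pi_{V_m}g\|\le\|Dp\|\le6RM/r$ with $r=\sqrt{2m}/4$. ∎

The last two lemmas concern the mixture model only. Put
$$\chi_j=\frac{\mathrm{He}_j}{\sqrt{j!}},\qquad e_j=30^{-j}\frac{\chi_j\phi}{f_\mu},\qquad |u|_*=\sum_{j\ge0}30^j|\langle u,\chi_j\rangle|.$$
The generating function of the Hermite polynomials gives the pointwise expansion
$$u=\sum_j30^j\langle u,\chi_j\rangle e_j\tag{7.7}$$
for $u=a_t$. By integration and differentiation in $t$, it holds on $\mathcal K$ and on $V_m$. Hypercontractivity (Janson (1997), Theorem 5.10) gives $\|\chi_j\|_{L_{200}(\phi)}\le199^{j/2}\le15^j$. Since $\phi/f_\mu\le e^{R|x|+R^2/2}$, the Cauchy–Schwarz inequality yields
$$\|e_j\|_{L_{100}(f_\mu)}\le C2^{-j}.\tag{7.8}$$

**Lemma 5.** *For $u\in\mathcal K$, $|u|_*\le C\|u\|^{0.99}$. For $u\in V_m$, $\|u\|_{L_4(f_\mu)}\le C^m\|u\|$.*

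*Proof.* The transform of $\chi_j$ is $z^j/\sqrt{j!}$. Expanding $z^j$ in powers of $z-t$ shows that $\|\chi_j\|\le(1+R)^j$. For $u\in\mathcal K$, therefore,
$$|\langle u,\chi_j\rangle|\le\min\{(1+R)^j\|u\|,\ 2R^j/\sqrt{j!}\}.$$
Take the geometric mean with weights $0.99$ and $0.01$, multiply by $30^j$, and sum.

For $u\in V_m$, the inner product $\langle u,\chi_j\rangle$ is unchanged when $z^j$ is replaced by its remainder modulo $P$. This remainder has degree at most $\min(j,N)$. By Newton's interpolation formula, its coefficients have absolute sum at most $\sum_i\binom jiR^{j-i}(1+R)^i\le(1+2R)^j$. Hence
$$|\langle u,\chi_j\rangle|\le C^j\sqrt{\min(j,N)!/j!}\;\|u\|.$$
Since $N!/j!\le1/(j-N)!$ for $j\ge N$, summation gives $|u|_*\le C^m\|u\|$. Now use (7.7) and (7.8). ∎

In both models let $Q(u)=W(u)-\|u\|^2/2$. In the white noise model $\hat u$ maximizes $Q$ over $\mathcal K$.

**Lemma 6.** *In the mixture model, $Q(\hat u)\ge\sup_{\mathcal K}Q-2/n$ with probability at least $1-C/n$.*

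*Proof.* We may assume that $n$ exceeds a constant depending on $R$. Let $F=\sum_j|e_j|$. By (7.8) and the Marcinkiewicz–Zygmund inequality,
$$Z=\sum_j|W(e_j)|+\sum_{j,k}|W(e_je_k)|$$
has $L_{50}$ norm at most $Cn^{-1/2}$. By Markov's inequality, with probability at least $1-C/n$,
$$Z\le n^{-0.48},\qquad\max_iF(X_i)\le n^{0.02}.$$

Work on this event, and let $u\in\mathcal K$ with $\|u\|\le n^{-0.45}$. Lemma 5 gives $|u|_*\le n^{-0.44}$. By (7.7),
$$\max_i|u(X_i)|\le n^{-0.42},\qquad|W(u)|\le n^{-0.92},\qquad|W(u^2)|\le n^{-1.36}.$$
The estimator $\hat u$ maximizes $\ell(u)=n^{-1}\sum_i\log(1+u(X_i))$. Since $\int uf_\mu=0$, Taylor's formula gives
$$|\ell(u)-Q(u)|\le n^{-1.26}+n^{-1.36}\le1/n.$$
If $\|u\|=n^{-0.45}$, then $Q(u)\le n^{-0.92}-n^{-0.9}/2<-1/n$, so both $Q(u)$ and $\ell(u)$ are negative. Both functions are concave on $\mathcal K$ and vanish at $0$. They are therefore negative outside this ball, and the lemma follows. ∎

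### 7.2. Proofs of the propositions

#### 7.2.1. Proof of Proposition 1

Let $\delta=|L(\nu)-L(\mu)|$ and $d(\nu,\mu)=\lambda\epsilon$, and let $p,q$ be the densities of the data under $\mu,\nu$. The affinity $\int\sqrt{pq}$ equals $(1-\lambda^2/(2n))^n$ in (1.1) and $e^{-\lambda^2/8}$ in (1.2). For $\lambda\le1$ it is at least $1/2$, and the average of the two risks is at least
$$\frac{\delta^2}4\int\min(p,q)\ge\frac{\delta^2}8\Big(\int\sqrt{pq}\Big)^2\ge\frac{\delta^2}{32}.$$

For the upper bound write $\omega=\omega(\epsilon,\mu,L)$. If $\lambda\le1$, the constant estimator $L(\mu)$ has both risks at most $\omega^2$. If $\lambda>1$, choose between $L(\mu)$ and $L(\nu)$ by likelihood. Each error probability is at most the affinity. By (2.2) and the sentence after it, the risks are at most $\lambda^4e^{-\lambda^2/2}\omega^2$ in (1.1) and $\lambda^2e^{-\lambda^2/8}\omega^2$ in (1.2). Both bounds are at most $3\omega^2$. ∎

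#### 7.2.2. Proof of Proposition 2

Let $m$ be the smallest integer $m\ge m_0$ with $b_m\le6C_1\epsilon$. It exists by (7.5). Put $V=V_m$. Put $U=V_{m-1}$ if $m>m_0$, and $U=\{0\}$ otherwise. In the latter case (i) and (ii) are immediate. For these two parts we may thus assume that
$$b_{m-1}>6C_1\epsilon\ge b_m.\tag{7.9}$$

(i) Let $g\in V^\perp$ be a unit vector. By (7.3), $0\le g+2w_m\le4w_m$ on $I$. Apply Lemma 4 at level $m-1$ to $g+2w_m$ and to $2w_m$. With (7.9), this gives $\|\Pi_Ug\|\le11C_1/\sqrt{m-1}$. The operator $\Pi_U\Pi_V^\perp$ has rank at most $2(m-1)$, so its squared Hilbert–Schmidt norm is at most $242C_1^2$. Therefore
$$\|\Pi_U-\Pi_V\|_{HS}^2=\dim V-\dim U+2\|\Pi_U\Pi_V^\perp\|_{HS}^2\le2+484C_1^2.$$

(ii) By duality for convex cones,
$$\operatorname{dist}(\theta_\mu+v,\mathcal C)=\sup\{-\mu(g)-\langle g,v\rangle:\ \|g\|\le1,\ g\ge0\text{ on }I\}.$$
For such $g$, Lemma 4 and (7.9) give
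$$|\langle g,v\rangle|\le\|\Pi_Ug\|\,\|v\|\le6C_1\epsilon\Big(1+\frac{\mu(g)}{b_{m-1}}\Big)\le6C_1\epsilon+\mu(g).$$
So the distance is at most $6C_1\epsilon$.

(iii) Let $\beta_j\in V^\perp$ represent the functional that takes $g\in V^\perp$ to $R^j$ times the $j$th Taylor coefficient of $g/w_m$ at $0$. By (7.3) and Cauchy's estimate, $\|\beta_j\|\le2\cdot4^{-j}$, and
$$\Pi_V^\perp a_t=w_m(t)\sum_j(t/R)^j\beta_j,\qquad t\in I.\tag{7.10}$$
For $u=u_\nu$ take $y_j=\int w_m(t)(t/R)^j\,d(\nu-\mu)(t)$. Since $w_m$ is a unit vector in $V^\perp$ and is nonnegative on $I$,
$$|y_j|\le\nu(w_m)+\mu(w_m)=\langle w_m,u\rangle+2b_m\le\|\Pi_V^\perp u\|+12C_1\epsilon.\qquad∎$$

#### 7.2.3. Proof of Proposition 3

Both parts use the same argument. Let $L_1,\dots,L_k$ be nonnegative on the model and zero at a base point. Let $\bar L_j\ge0$ be the plug-in estimates. Suppose that, for some $S>0$ and an absolute constant $K$:

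- at the base point, $E(\sum_j\bar L_j)^2\le3kS^2\epsilon^2$;
- for each $j$ there is an alternative at which $L_j=3S\epsilon$ and $\bar L_j$ has risk at most $S^2\epsilon^2$;
- the likelihood ratio of each alternative has second moment at most $e^{KS^2}$ under the base point.

The event $\bar L_j\ge S\epsilon$ has probability at least $3/4$ under the $j$th alternative. By Cauchy–Schwarz it has probability at least $\frac9{16}e^{-KS^2}$ at the base point. Comparing the resulting lower bound on $E\sum_j\bar L_j$ with the first condition gives
$$k\le10e^{2KS^2}.\tag{7.11}$$

(i) Suppose the supremum is at most $S^2<\infty$. The estimator $\int g\,dY$ shows that $R_n(f,L)\le\|g\|^2/n$. Divide $[-1/2,1/2]$ into $k$ equal cells. Fix a smooth nonnegative bump with compact support in $(0,1)$ that is positive at $1/2$. Let $g_j$ be the normalized second derivative of its rescaled copy on cell $j$, and let $L_j(f)=\int g_jf$. The $g_j$ are orthonormal, and $L_j\ge0$ on convex functions.

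Let $\Lambda_j$ be the tent function of unit norm on cell $j$. Then $L_j(-\Lambda_j)=c_0>0$, with $c_0$ independent of $j$ and $k$. Take as base point a convex $f$ that is linear on each cell, with kinks so large that every $f-(3S\epsilon/c_0)\Lambda_j$ is convex. These alternatives satisfy the conditions with $K=9/c_0^2$. Since $k$ is arbitrary, this contradicts (7.11).

(ii) Take the base point $\delta_0$ and $k=\lfloor R\rfloor$. Let $g_j$ be $\partial_t^2a_t$ at $t=j$, normalized in $L_2(\phi)$, and let $L_j(\nu)=\int g_jf_\nu=\int\tilde g_j\,d\nu$. From $\langle a_s,a_t\rangle=e^{st}$ we get
$$\tilde g_j(t)=\frac{t^2e^{jt-j^2/2}}{\sqrt{j^4+4j^2+2}}\ge0,\qquad0\le\langle g_j,g_l\rangle\le e^{-(j-l)^2/2}.$$
Thus $\|\sum_jg_j\|^2\le3k$. For large $n$ take the alternatives $(1-p_j)\delta_0+p_j\delta_j$ with $p_j=3S\epsilon/\tilde g_j(j)$. Their chi-square divergences from the base point are at most $p_j^2e^{j^2}\le63S^2/n$, so $K=63$ will do.

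For $g$ in the span of the $g_j$,
$$\Big|\int g(f_\nu-f_{\nu'})\Big|\le d(\nu,\nu')\big(\|g\|_{L_2(f_\nu)}+\|g\|_{L_2(f_{\nu'})}\big),$$
and these norms tend to $\|g\|$ as $\nu,\nu'\to\delta_0$ weakly. By Proposition 1, for large $n$ the benchmark is at most $13\|g\|^2/n$ at the base point and at the alternatives. So (7.11) holds with $S^2=13A$, which proves the claim. ∎

### 7.3. Proof of Theorem 1

Let $Z=(L(\bar\mu)-L(\mu))_+$. The variables $Z$ and $\bar\mu(I)$ have finite second moments. In the white noise model this follows from (2.3) with $g=1$, since $\bar\mu(I)\le\langle1,\theta_{\bar\mu}\rangle$.

Suppose $EZ>0$, and define the nonrandom measure
$$\nu=E(Z\bar\mu)/EZ\in\mathcal M.$$
Then $L(\nu)-L(\mu)=EZ^2/EZ$. For each unit vector $g$, (2.3) and the Cauchy–Schwarz inequality give
$$\langle g,u_\nu\rangle=\frac{E(Z\langle g,u_{\bar\mu}\rangle)}{EZ}\le\lambda\epsilon,\qquad\lambda=\frac{\sqrt{A\,EZ^2}}{EZ}\ge1.$$
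Thus $\mu+(\nu-\mu)/\lambda$ lies in $\mathcal M$ and is within $d$-distance $\epsilon$ of $\mu$. It follows that $EZ^2/(\lambda EZ)\le\omega(\epsilon,\mu,L)$, that is, $EZ^2\le A\,\omega^2(\epsilon,\mu,L)$. Apply the same argument to $-L$, add the two bounds, and use Proposition 1. ∎

### 7.4. Proof of Theorem 2

*Step 1: the norm of the oracle.* We claim that
$$E\big(\|v_U\|-2\sqrt m\,\epsilon\big)_+^2\le C\epsilon^2.\tag{7.12}$$
Assume $U\ne\{0\}$. Since $E\|v_U\|^2\le2m\epsilon^2$, the left side is at most $\operatorname{Var}(\|v_U\|^2)/(16m\epsilon^2)$. In the white noise model this variance is at most $4m\epsilon^4$.

In the mixture model, $v_U$ is the average of $n$ independent copies of a centered vector $\xi\in U$ whose covariance is at most the identity. Expanding the square gives
$$\operatorname{Var}(\|v_U\|^2)\le\frac{4m}{n^2}+\frac{E\|\xi\|^4}{n^3}.$$
Lemma 5 gives $E\|\xi\|^4\le C^m$. By (7.5) and (7.9), $((m-1)/C)^{m-1}\le\sqrt n$. The left side grows faster than any exponential in $m$, so $E\|\xi\|^4\le Cn$. This proves (7.12).

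*Step 2: the oracle is close to the model.* For $|\lambda|\le2$, Proposition 2(ii) gives
$$\operatorname{dist}(\theta_\mu+\lambda v_U,\mathcal C)\le C\epsilon+2\big(\|v_U\|-2\sqrt m\,\epsilon\big)_+.$$
In the white noise model $\mathcal K=\mathcal C-\theta_\mu$, and the second bound in (4.1) follows from (7.12).

In the mixture model $\theta_\mu=1$. Every element of $\mathcal C$ has the form $y=s\theta_\nu$ with $\nu\in\mathcal M$ and $s=\langle y,1\rangle$. For any $v\in\mathcal H$ we have $|s-1|\le\|y-1-v\|+|\langle v,1\rangle|$. Also $\|\theta_\nu\|\le e^{2R^2}$ by Lemma 1(b). Hence
$$\operatorname{dist}(v,\mathcal K)\le C\big\{\operatorname{dist}(\theta_\mu+v,\mathcal C)+|\langle v,1\rangle|\big\}.$$
Since $E\langle v_U,1\rangle^2\le\epsilon^2$, the second bound in (4.1) follows here too.

By Proposition 2(i), $E\|v_U-v_V\|^2\le C\epsilon^2$. So in both models $\Delta=\operatorname{dist}(v_V,\mathcal K)$ satisfies $E\Delta^2\le C\epsilon^2$.

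*Step 3: the estimator is close to the oracle.* Let $\Gamma=\sum_j|W(\beta_j)|$, so that $E\Gamma^2\le C\epsilon^2$. By (7.10), for each $t\in I$, almost surely
$$W(a_t)-\langle v_V,a_t\rangle=\tilde w_m(t)\sum_j(t/R)^jW(\beta_j).$$
Both sides are continuous in $t$, so almost surely this holds for all $t\in I$. Integrate against $\nu-\mu$ and use Proposition 2(iii). Since $\|\Pi_V^\perp u\|\le\|u-v_V\|$, we obtain for all $u\in\mathcal K$
$$\Big|Q(u)-\tfrac12\|v_V\|^2+\tfrac12\|u-v_V\|^2\Big|=|W(u)-\langle v_V,u\rangle|\le\Gamma\big(\|u-v_V\|+C\epsilon\big).$$

Let $J=\|\hat u-v_V\|$. On the event $Q(\hat u)\ge\sup_{\mathcal K}Q-2\epsilon^2$, compare $\hat u$ with points of $\mathcal K$ whose distance from $v_V$ tends to $\Delta$. This gives
$$J^2\le\Delta^2+2\Gamma(J+\Delta+C\epsilon)+4\epsilon^2,$$
so $J\le C(\Delta+\Gamma+\epsilon)$. In the white noise model this event is certain. In the mixture model its complement has probability at most $C/n$ by Lemma 6, and there $J\le\Delta+\operatorname{diam}\mathcal K\le\Delta+C$. Thus $EJ^2\le C/n$, and the first bound in (4.1) follows.

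Finally, $\langle g,\hat u\rangle=W(\Pi_Ug)+\langle g,\hat u-v_U\rangle$, which gives (2.3). ∎

### 7.5. Proof of Theorem 3 and Corollary 1

Theorem 3 is Theorem 1 applied to $\hat\mu$, with (2.3) supplied by Theorem 2. Part (i) of the corollary holds because $R_n(\mu,L)$ never exceeds the minimax risk.

For (ii), fix $\mu$ and let
$$L(\nu)=\int(\psi(t)-T(\mu))\,\phi(x-t)\,d\nu(t)\big/f_\mu(x).$$
Then $L(\mu)=0$ and $T(\nu)-T(\mu)=L(\nu)f_\mu(x)/f_\nu(x)$. The ratio of densities lies between $1/\Lambda$ and $\Lambda$, where $\Lambda=e^{2R|x|+R^2/2}$. For a given pair $\mu,\nu$, the two-point minimax risk is proportional to the squared difference of the two target values. Hence $R_n(\mu,L)\le\Lambda^2R_n(\mu,T)$, and the risk of $T(\hat\mu)$ is at most $C\Lambda^4R_n(\mu,T)$. ∎

### 7.6. Proof of Theorem 4

(i) Let $\mu_1,\mu_2,\mu_3\in\mathcal M$ satisfy $d((\mu_1+\mu_3)/2,\mu_2)\le\lambda\epsilon$. If $d(\nu,\mu_1)\le\epsilon$, joint convexity of $d^2$ and the triangle inequality place both $(\nu+\mu_3)/2$ and $(\mu_1+\mu_3)/2$ within $(1+\lambda)\epsilon$ of $\mu_2$. The values of $L$ at these two points differ by $(L(\nu)-L(\mu_1))/2$. So by (2.2), for every $L$,
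$$\omega(\epsilon,\mu_1,L)\le4(1+\lambda)^2\,\omega(\epsilon,\mu_2,L).\tag{7.13}$$

Put
$$\Delta'=\epsilon+\operatorname{dist}(2\hat u,\mathcal K)+\operatorname{dist}(-\hat u,\mathcal K).$$
By (4.1), $E(\Delta')^2\le C\epsilon^2$. Choose $\mu',\mu''\in\mathcal M$ with $\|u_{\mu'}-2\hat u\|\le\Delta'$ and $\|u_{\mu''}+\hat u\|\le\Delta'$. Then
$$d\big((\hat\mu+\mu'')/2,\ \mu\big)\le\Delta',\qquad d\big((\mu+\mu')/2,\ \hat\mu\big)\le\Delta'.$$
For the second inequality in the mixture model, note that $\nu=(\mu+\mu')/2$ has $f_\nu\ge f_\mu/2$. Hence $d^2(\nu,\hat\mu)\le\int(f_\nu-f_{\hat\mu})^2/f_\nu\le2\|u_\nu-\hat u\|^2$. Applying (7.13) in both directions proves (i) with $\Xi=4(1+\Delta'/\epsilon)^2$.

(ii) The length bound follows from (i). Noncoverage implies that either $\Xi>z_\alpha^{2/3}$ or
$$|L(\hat\mu)-L(\mu)|>z_\alpha^{1/3}\,\omega(\epsilon,\mu,L).$$
By (i), Theorem 3, Proposition 1 and Markov's inequality, these events have total probability at most $Cz_\alpha^{-2/3}\le\alpha$.

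(iii) Put $c=\frac12-\alpha$. If $d(\nu,\mu)\le c\epsilon$, the two laws of the data are within $c$ in total variation. Under $\mu$ the interval then contains both $L(\mu)$ and $L(\nu)$ with probability at least $1-2\alpha-c=c$. Its expected length is therefore at least $c\,\omega(c\epsilon,\mu,L)$, which by (2.2) is at least $c^3\omega(\epsilon,\mu,L)$. ∎

## References

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. *Comm. Pure Appl. Math.* **14**, 187-214.

Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* **31**, 1033-1053.

Cai, T. T., Chen, R. and Zhu, Y. (2023). Estimation and inference for minimizer and minimum of convex functions: optimality, adaptivity and uncertainty principles. arXiv:2305.00164.

Cai, T. T. and Low, M. G. (2015). A framework for estimation of convex functions. *Statist. Sinica* **25**, 423-456.

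Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* **41**, 722-750.

Cator, E. (2011). Adaptivity and optimality of the monotone least-squares estimator. *Bernoulli* **17**, 714-735.

Donoho, D. L. and Liu, R. C. (1991a,b). Geometrizing rates of convergence, II and III. *Ann. Statist.* **19**, 633-667 and 668-701.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29**, 1233-1263.

Han, Y., Shen, Y. and Wu, Y. (2026). Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566.

Ignatiadis, N. and Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *J. Amer. Statist. Assoc.* **117**, 1149-1166.

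Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

Jia, Z., Polyanskiy, Y. and Wu, Y. (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. arXiv:2306.12308.

Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Ann. Statist.* **37**, 2278-2300.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.* **27**, 887-906.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Ann. Statist.* **17**, 722-740.

*Local latent recovery in infinite Gaussian mixtures: sharp near-polynomial rates* (2026). arXiv:2612.13478.

*Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models* (2026). arXiv:2612.29396.

Nevai, P. (1979). *Orthogonal Polynomials.* Mem. Amer. Math. Soc. **213**.

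Polyanskiy, Y. and Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

Wang, X. and Li, Z. (2026). Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48**, 1981-2007.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* **46**, 2844-2870.

Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. *Statist. Sinica* **19**, 1297-1318.

Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
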